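# Landau Damping with Analytic Field Solvers: A Mode-Coupling Criterion and the Exact Worst-Case Damping Exponent in One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned field solver replaces the Poisson equation by a map from density to field that need be neither linear nor translation invariant. We ask which such maps preserve nonlinear Landau damping. We consider analytic, linearly stable solvers on the torus, in the limit of infinitely many particles and vanishing time step, and small analytic perturbations of a Maxwellian. In one dimension, uniform exponential damping holds if and only if $|l|\le|k_1|+\dots+|k_n|$ whenever the solver turns the density modes $k_1,\dots,k_n$ into the field mode $l$. Otherwise, let $\kappa_*$ be the infimum, over the offending couplings, of the root $\nu$ of $\sum_j|k_j/l|^\nu=1$. In an analytic class without velocity weights, the worst-case field is $\exp(-t^{\kappa_*+o(1)})$ if $\kappa_*>0$, and eventually exceeds every stretched exponential if $\kappa_*=0$. In all dimensions the criterion is sufficient and gives error bounds, uniform in time, between nearby solvers that satisfy it. For the NEOPIC neural operator with linearly stable weights, and with the field of the uniform state subtracted, a constant lifting always gives exponential damping. A sine–cosine lifting loses it for almost every choice of weights, however small the model error.

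## 1. Introduction

A particle code computes its forces with a field solver, that is, a map from the charge density to the field. In particle-in-Fourier (PIF) methods this map is a Fourier multiplier. In particle-in-cell (PIC) methods it is linear but couples each mode to its aliases. In the NEOPIC framework of Muralikrishnan et al. [1] it is a neural operator, which is nonlinear and can couple any modes.

Weak Landau damping is a standard first test for all of these. For the exact Vlasov–Poisson system, Mouhot and Villani [2] proved that the field decays exponentially, uniformly over a ball of analytic perturbations. The error bound for NEOPIC in [1], by contrast, grows exponentially in time, and its authors note that it does not capture phase mixing. This leads to the question of this paper: *for which field solvers does the damping theorem remain true, and what replaces it for the others?*

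Expand the solver about the uniform density:

$$\mathcal E[\rho]_l=\sum_{n\ge1}\ \sum_{k_1,\dots,k_n\ne0}c(l;k_1,\dots,k_n)\,\rho_{k_1}\cdots\rho_{k_n}.\tag{1}$$

We call $(k_1,\dots,k_n)\to l$ a *coupling* if its coefficient is nonzero. For $0<\kappa\le1$ consider the condition

$$|l|^\kappa\le|k_1|^\kappa+\dots+|k_n|^\kappa\quad\text{for every coupling.}\tag{$\mathrm C_\kappa$}$$

Here is the heuristic behind it. A field pulse in mode $l$ at time $s$ can return as a plasma echo in a smaller parallel mode $k$ at time $s|l|/|k|$. A coupling $(k_1,\dots,k_n)\to l$ turns simultaneous echoes into a new pulse in mode $l$, and the process repeats. If $e^{-\Psi(t)}$ is the size of the pulse at time $t$, then $\Psi(t)=\sum_j\Psi(t|k_j|/|l|)$. Hence $\Psi(t)=t^\nu$, where

$$\sum_{j=1}^n\big(|k_j|/|l|\big)^\nu=1.\tag{2}$$

This is Moran's equation for the dimension of a self-similar set [3].

We prove the following for analytic, linearly stable solvers and small analytic perturbations of a Maxwellian, in the limit of infinitely many particles and vanishing time step.

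1. In every dimension, $(\mathrm C_\kappa)$ implies decay like $e^{-ct^\kappa}$. Between two nearby solvers that satisfy it, the field error is proportional to the model error and decays at the same rate (Theorem 1).
2. One longitudinal coupling that violates $(\mathrm C_1)$ destroys uniform exponential damping, whatever the other couplings are. For data without velocity weights, it limits the worst-case decay exponent to the root of (2) (Theorem 2).
3. In one dimension these bounds match. Thus $(\mathrm C_1)$ is necessary and sufficient, and in the unweighted class the worst-case exponent depends only on which coefficients in (1) vanish (Theorem 3). For instance, an energy-conserving solver with the same linearization as PIF can have exponent $\log2/\log3$.
4. In every dimension, NEOPIC with a constant lifting damps exponentially. With a sine–cosine lifting and the field of the uniform state subtracted, its worst-case field in the unweighted class is at least $\exp(-C\log^2t)$ for almost all stable weights (Corollary 1).

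### 1.1. Related work

The theorem of [2] was extended to Gevrey classes in [4–6]. Faou and Rousset [7] treated interactions with finitely many modes, and Faou, Horsin and Rousset [8] their time discretization. The closest positive result is that of Gagnebin and Iacobelli [9], who allow an analytic nonlinearity in the Poisson equation. All these field equations are translation invariant, so that $l=k_1+\dots+k_n$ and $(\mathrm C_1)$ is automatic. Our upper bound adapts the weights, shrinking radius and commutator estimate of [4] and of Grenier, Nguyen and Rodnianski [5].

Echoes go back to Gould, O'Neil and Malmberg [10]. Bedrossian [11] used echo chains to obstruct damping estimates in Sobolev spaces, and Luo [12] studies cascades at the Gevrey-3 threshold. There the obstruction is the limited regularity of the data. Here the data lie in a fixed analytic ball, and the obstruction is the solver. Expansions in interacting waves appear in [13], and waves that never produce a density appear in [14].

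Our lower bound borrows two further ideas. One is to isolate an interaction by a mixed derivative with respect to the data, as in nonlinear inverse problems [15]. The other is that the Taylor terms of a solution map inherit its bounds [16].

The stability theory of aliasing in PIC [17–20] concerns the finite grid instability, which is linear. We assume linear stability throughout. We know of no published necessary and sufficient condition on a field operator for nonlinear Landau damping.

Section 2 gives the setting. Sections 3 and 4 prove the upper and lower bounds. Section 5 combines them and treats particular solvers, and Section 6 concludes.

## 2. Field solvers and their couplings

### 2.1. Setting and notation

The torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries normalized measure, $M(v)$ is a centred Maxwellian of mass one, and $\langle y\rangle=(1+|y|^2)^{1/2}$. We write $\hat h(k,\eta)=\iint he^{-ik\cdot x-i\eta\cdot v}$ and absorb physical constants into the solver. The mean-field limit [21] of the particle method is

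$$\partial_tf+v\cdot\nabla_xf+E\cdot\nabla_vf=0,\qquad E=\mathcal E[\rho],\qquad f(0)=M+h,\tag{3}$$

where $\rho=(\rho_k)_{k\ne0}$ are the Fourier coefficients of $\int f\,dv$.

**Assumptions.**

**(A1)** *Analyticity.* The solver has the form (1). The coefficients $c\in\mathbb C^d$ are symmetric in the $k_j$ and are conjugated when all modes change sign. For some $a,R>0$,

$$\|\mathcal E\|:=\sum_{n,\,l,\,k_1,\dots,k_n}|c(l;k_1,\dots,k_n)|\,e^{a|l|}\prod_{j=1}^nRe^{a|k_j|}<\infty .$$

Put $\|\rho\|_-=\sup_ke^{-a|k|}|\rho_k|$ and $\|E\|_+=\sum_le^{a|l|}|E_l|$. In these norms $\mathcal E$ is bounded and holomorphic on $\|\rho\|_-<R$. Let $L$ be its linear part, and define

$$(JE)_k(t)=\int_0^t(t-s)\hat M(k(t-s))\,ik\cdot E_k(s)\,ds,\qquad (K(t)\rho)_k=t\hat M(kt)\,ik\cdot(L\rho)_k .$$

Thus $JL\rho=K*\rho$, where $*$ is convolution on $[0,t]$.

**(A2)** *Linear stability.* With $\tilde K(z)=\int_0^\infty e^{-zt}K(t)\,dt$, the operator $I+\tilde K(z)$ is injective on $\{\|\rho\|_-<\infty\}$ for $\operatorname{Re}z\ge0$.

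This is Penrose's condition [22]. It holds for PIF because the Maxwellian is Penrose stable.

**Solutions.** Given $E$, let $X''=E(t,X)$ with $(X,X')(0)=(x,v)$, and put $\varrho_k[E,f_0](t)=\iint f_0\,e^{-ik\cdot X(t)}$. A solution of (3) is a continuous $\rho$ with $\rho=\varrho[\mathcal E[\rho],M+h]$. For real $\rho,\tilde\rho$ in a ball of radius less than $R$, Gronwall's inequality for $X$ gives, on $[0,T]$,

$$\big\|\varrho[\mathcal E[\rho],f_0](t)-\varrho[\mathcal E[\tilde\rho],f_0](t)\big\|_-\le C_T\|f_0\|_{L^1}\int_0^t\|\rho-\tilde\rho\|_-\,ds.\tag{4}$$

Hence solutions are unique. For any given field $E$, the profile $g(t,x,v)=f(t,x+vt,v)-M(v)$ satisfies

$$\partial_tg+E(t,x+vt)\cdot(\nabla_v-t\nabla_x)g=-E(t,x+vt)\cdot\nabla M .\tag{5}$$

Since $\varrho_k(t)=\hat g(t,k,kt)$, integration in time gives

$$\varrho_k=\hat h(k,kt)-(JE)_k+Q_k[E,g],\tag{6}$$

$$Q_k[E,g](t)=-\sum_l\int_0^t(t-s)\,ik\cdot E_l(s)\,\hat g(s,k-l,kt-ls)\,ds .$$

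**The worst-case field.** For $\lambda>0$ and $q\ge0$ let

$$\|h\|_{\lambda,q}=\sup_{\gamma\in\mathbb N^{2d}}\frac{\lambda^{|\gamma|}}{\gamma!}\,\|\langle v\rangle^q\partial_{x,v}^\gamma h\|_{L^1}.$$

Fix $\lambda,\varepsilon>0$. Let $\mathcal B_q$ be the convex set of $h$ such that $\|h\|_{\lambda,q}\le\varepsilon$ and $M+h$ is a probability density. Define

$$D_q(t)=\sup\big\{\|E(s)\|_{L^\infty}:\ h\in\mathcal B_q,\ s\ge t\text{ in the interval of existence}\big\}.$$

Clearly $D_q\le D_0$.

### 2.2. The linear response

**Lemma 1 (Resolvent).** *Under (A1)–(A2), the solution of $\rho+K*\rho=S$ is $\rho=S+\Gamma*S$, where $\|\Gamma(t)\|\le Ce^{-ct}$. If $(\mathrm C_\kappa)$ also holds, then the matrix entries satisfy $\Gamma_{lk}=0$ for $|l|>|k|$ and, for some $\vartheta\in(0,1]$,*

$$\int_0^\infty e^{\vartheta|l|t}|\Gamma_{lk}(t)|\,dt\le Ce^{-a|k|}.\tag{7}$$

*Proof.* By (A1),

$$|(K(t)\rho)_l|\le Ct|l|\hat M(lt)e^{-a|l|}\|\rho\|_-.\tag{8}$$

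So $\tilde K$ is entire with compact values. Two integrations by parts give $\|\tilde K(z)\|\le C\langle z\rangle^{-2}$ for $\operatorname{Re}z\ge-1$. By (A2) and the Fredholm alternative, $(I+\tilde K)^{-1}-I$ is holomorphic and $O(\langle z\rangle^{-2})$ on some half-plane $\operatorname{Re}z\ge-c$. Its inverse Laplace transform is $\Gamma$.

Let $P_r$ project onto the modes $|k|\ge r$. For $n=1$, condition $(\mathrm C_\kappa)$ says that $P_rK=P_rKP_r$. The Volterra series then gives $P_r\Gamma=\sum_{j\ge1}(-P_rK)^{*j}$, which proves triangularity.

For large $r$, (8) gives $\int e^{rt}\|P_rK\|\,dt\le1/2$, and so $\int e^{rt}\|P_r\Gamma\|\,dt\le1$. Using the first assertion for the remaining $r$, we get $\int e^{\vartheta rt}\|P_r\Gamma\|\,dt\le C$ for all $r$ and some small $\vartheta$. Now apply row $l$ of $\Gamma=-K-K*\Gamma$ to the $k$-th unit vector, whose norm is $e^{-a|k|}$. In that row $K*\Gamma$ equals $K*P_{|l|}\Gamma$, and (8) yields (7). ∎

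## 3. Damping and error bounds that are uniform in time

Throughout this section $\mathcal E$ satisfies (A1), (A2) and $(\mathrm C_\kappa)$. Constants are independent of the horizon $T$.

### 3.1. Weighted estimates

Let $\Lambda(t)=\lambda_0(1+(1+t)^{-\kappa/4})$, where $0<\lambda_0\le\vartheta/4$ is small in terms of $\lambda$. For $\sigma\in\{3,4\}$ and $\xi=(k,\eta)$ set

$$A_t(\xi)=\langle\xi\rangle^\sigma e^{\Lambda(t)|\xi|^\kappa},\qquad B_l(t)=\langle l\rangle^\sigma\langle t\rangle^\sigma e^{\Lambda(t)|l|^\kappa\langle t\rangle^\kappa}.$$

Then $A_t(\xi+\zeta)\le CA_t(\xi)A_t(\zeta)$ and $A_t(l,lt)\le B_l(t)$. The last two weights are comparable for $l\ne0$. With $b=1+8/\kappa$, we measure densities and fields by

$$[\rho]_\sigma=\sup_{t\le T,\,k\ne0}\langle t\rangle^4|k|^{-b}B_k(t)|\rho_k(t)|,\qquad [E]_\sigma=\sup_{t\le T}\langle t\rangle^4\sum_l\langle l\rangle B_l(t)|E_l(t)| .$$

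For profiles we use

$$|g|_{t,\sigma}=\inf\sum_j\sum_{|\beta|\le d}\big\|A_t\,\big((v-V_j)^\beta g_j\big)^\wedge\big\|_{L^2_{k,\eta}},$$

where the infimum is over countable decompositions $g=\sum_jg_j$ and centres $V_j\in\mathbb R^d$. We have

$$A_t|\hat g|\le C|g|_{t,\sigma},\qquad|E(t,x+vt)g|_{t,\sigma}\le C\langle t\rangle^{-4}[E]_\sigma|g|_{t,\sigma},\qquad|\nabla g|_{t,3}\le C|g|_{t,4}.\tag{9}$$

The first bound is the Sobolev inequality on unit balls in $\eta$, applied to $e^{i\eta\cdot V_j}\hat g_j$. The second follows from the submultiplicativity of $A_t$, and the third from the Leibniz rule.

Also $|h|_{0,4}\le C\|h\|_{\lambda,0}$. To see this, let $\chi_j(v)$, $j\in\mathbb Z^d$, be the convolution of the unit Gaussian with the indicator of $j+[0,1]^d$. Then $\sum_j\chi_j=1$, and the Leibniz rule gives

$$\sum_j\|\partial^\gamma((v-j)^\beta\chi_jh)\|_{L^1}\le C^{|\gamma|+1}\gamma!\,\|h\|_{\lambda,0}.$$

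So the Fourier transforms of these pieces are bounded by summable multiples of $e^{-\lambda_1|\xi|}$ for some $\lambda_1>0$. It suffices to take $2\lambda_0<\lambda_1$.

**Lemma 2 (The solver respects the weights).** *Let $\mathcal F_n$ be the $n$-linear part of any solver $\mathcal F$ satisfying (A1) and $(\mathrm C_\kappa)$. Then*

$$[\mathcal F_n(\rho^1,\dots,\rho^n)]_\sigma\le C^n\|\mathcal F\|\prod_j[\rho^j]_\sigma .$$

*Moreover $[\Gamma*\rho]_\sigma\le C[\rho]_\sigma$ and $[JE]_\sigma\le C[E]_\sigma$.*

*Proof.* For each coupling, $(\mathrm C_\kappa)$ gives $B_l\le\langle l\rangle^\sigma\prod_jB_{k_j}$. The exponential weights in (A1) absorb the factors $\langle l\rangle^{\sigma+1}$ and $|k_j|^b$. This proves the first bound. For $1\le|l|\le|k|$ and $s\le t$,

$$\frac{\langle t\rangle^4B_l(t)}{\langle s\rangle^4B_k(s)}\le C\langle t-s\rangle^8e^{2\lambda_0|l|^\kappa(t-s)^\kappa}\le Ce^{\vartheta|l|(t-s)}.$$

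The other two bounds now follow from (7) and the Gaussian decay of $\hat M$. ∎

**Lemma 3 (Transport).** *If $E$ is real and $[E]_4$ is small enough, solutions $u$ of (5) with zero right-hand side satisfy $|u(t)|_{t,\sigma}\le C|u(s)|_{s,\sigma}$ for $s\le t$.*

*Proof.* With $\zeta=(l,lt)$ and $\xi'=\xi-\zeta$, the equation reads $\partial_t\hat u(\xi)=-i\sum_lE_l\cdot(\eta-kt)\,\hat u(\xi')$. The operator on the right is skew-symmetric. Only its commutator with $A_t$ enters the energy estimate, and the mode $l=0$ contributes nothing to it.

For $l\ne0$ we have $|\eta-kt|\le\langle t\rangle|\xi'|$ and

$$|\xi'|\,|A_t(\xi)-A_t(\xi')|\le C|\zeta|A_t(\zeta)\big(1+|\xi|^{\kappa/2}|\xi'|^{\kappa/2}\big)A_t(\xi').$$

This follows from submultiplicativity if $|\xi'|\le2|\zeta|$, and from the mean value theorem otherwise. Since $|\zeta|=|l|\langle t\rangle$,

$$\frac12\frac d{dt}\|A_t\hat u\|^2\le\big(\Lambda'(t)+C\langle t\rangle^{-2}[E]_4\big)\big\||\xi|^{\kappa/2}A_t\hat u\big\|^2+C\langle t\rangle^{-2}[E]_4\|A_t\hat u\|^2 .$$

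The first bracket is negative when $[E]_4$ is small, so Gronwall's inequality bounds $\|A_t\hat u\|$. The computation is justified by Galerkin truncation in $\xi$.

The function $(v-V)^\beta u$ solves the same equation with source $E(t,x+vt)\cdot\nabla_v(v-V)^\beta\,u$. Induction on $|\beta|$ bounds these moments uniformly in $V$. Finally, sum over a decomposition of $u(s)$. ∎

**Lemma 4 (Echo term).** *We have $[Q[E,g]]_\sigma\le C[E]_\sigma\sup_s|g(s)|_{s,\sigma}$.*

*Proof.* Put $\xi'=(k-l,kt-ls)$. Subadditivity of $|\cdot|^\kappa$ gives, for $k\ne0$,

$$\frac{B_k(t)}{B_l(s)A_s(\xi')}\le Ce^{-(\Lambda(s)-\Lambda(t))\langle t\rangle^\kappa}\big(\langle s\rangle^{-3}+\langle\xi'\rangle^{-3}\big)=:W_l .$$

By (9) it suffices to bound

$$|k|^{1-b}\int_0^t(t-s)\frac{\langle t\rangle^4}{\langle s\rangle^4}\sup_lW_l\,ds$$

uniformly in $k$ and $t$. We may assume that $t$ is large.

If $t-s\ge t^{1-\kappa/2}$, then $W_l\le Ce^{-ct^{\kappa/4}}$, which is enough. In the remaining range $s\ge t/2$, and there are two cases. If $|k|>t^{\kappa/4}$, the contribution is at most $C|k|^{1-b}t^2\le C$. If $|k|\le t^{\kappa/4}$, then $|kt-ls|\ge s-|k|(t-s)\ge t/4$ for $l\ne k$, while $|kt-ls|\ge t-s$ for $l=k$. Thus $W_l\le C\langle t-s\rangle^{-3}$, and the integral is bounded. ∎

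### 3.2. Damping and the model error

In the next theorem one may think of $\mathcal E$ as the teacher and of $\tilde{\mathcal E}$ as the learned solver.

**Theorem 1 (Damping and uniform error bound).** *Let $d\ge1$ and $\lambda>0$, and let $\mathcal E$ satisfy (A1), (A2) and $(\mathrm C_\kappa)$. There are $\varepsilon_0,c,C>0$ with the following property. Let $\tilde{\mathcal E}$ satisfy (A1) and $(\mathrm C_\kappa)$, with $\varepsilon_{\rm NN}:=\|\tilde{\mathcal E}-\mathcal E\|\le\varepsilon_0$. For real $h$ with $\|h\|_{\lambda,0}\le\varepsilon_0$, both solvers give global solutions of (3), and*

$$\|E(t)\|_++\|\tilde E(t)\|_+\le C\|h\|_{\lambda,0}\,e^{-ct^\kappa},\qquad\|\tilde E(t)-E(t)\|_+\le C\varepsilon_{\rm NN}\|h\|_{\lambda,0}\,e^{-ct^\kappa}.$$

*For all $t\ge0$, characteristics with the same initial point differ by at most $C\varepsilon_{\rm NN}\|h\|_{\lambda,0}$ in velocity, and by at most $t$ times this in position.*

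*Proof.* Write $\alpha=\|h\|_{\lambda,0}$. We construct the solution for $\tilde{\mathcal E}$, which includes the case $\tilde{\mathcal E}=\mathcal E$. It is a fixed point of

$$\Phi(\rho)=(I+\Gamma*)\big(\varrho[\tilde E,M+h]+K*\rho\big),\qquad\tilde E=\tilde{\mathcal E}[\rho].$$

By (6), with $\tilde g$ the profile transported by $\tilde E$,

$$\Phi(\rho)=(I+\Gamma*)\big(\hat h(k,kt)-J(\tilde E-L\rho)+Q[\tilde E,\tilde g]\big).\tag{10}$$

Let $\rho$ be real with $[\rho]_4\le C_0\alpha$, where $C_0\alpha$ is small. Lemma 2 gives $[\tilde E]_4\le CC_0\alpha$ and $[\tilde E-L\rho]_4\le C(\varepsilon_{\rm NN}+C_0\alpha)C_0\alpha$. Lemma 3, (9) and Duhamel's formula give $|\tilde g(t)|_{t,4}\le C(1+C_0)\alpha$. By Lemmas 2 and 4,

$$[\Phi(\rho)]_4\le C_1\alpha+C\big(\varepsilon_{\rm NN}+(1+C_0)\alpha\big)C_0\alpha .$$

Take $C_0=2C_1$ and then $\varepsilon_0$ small. The set of real $\rho$ with $[\rho]_4\le C_0\alpha$ is then invariant under $\Phi$, and it is closed in the norm $\sup_{t\le T}\|\cdot\|_-$. By (4), an iterate of $\Phi$ is a contraction in that norm. Since $T$ is arbitrary, the solution is global. It satisfies $\|\rho(t)\|_-\le C\alpha e^{-\lambda_0t^\kappa}$, and the first estimate follows.

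Now let $\delta$ denote the difference of the two solutions. Lemma 2 gives

$$[\delta E-L\,\delta\rho]_3\le C\alpha\big([\delta\rho]_3+\varepsilon_{\rm NN}\big),\qquad[\delta E]_3\le C\big([\delta\rho]_3+\alpha\varepsilon_{\rm NN}\big).$$

The function $\delta g$ is transported by $E$, with source $-\delta E(t,x+vt)\cdot(\nabla M+(\nabla_v-t\nabla_x)\tilde g)$. By (9) this source has $|\cdot|_{t,3}$-norm at most $C\langle t\rangle^{-3}[\delta E]_3$. Hence $|\delta g|_{t,3}\le C[\delta E]_3$.

Subtract the two equations (10), and apply Lemma 4 to $\delta Q=Q[\delta E,\tilde g]+Q[E,\delta g]$. We obtain $[\delta\rho]_3\le C\alpha([\delta\rho]_3+\varepsilon_{\rm NN})$. For small $\varepsilon_0$ this gives $[\delta\rho]_3\le C\alpha\varepsilon_{\rm NN}$, and the second estimate follows.

Finally $|\delta X''|\le\|\delta E\|_\infty+t\|\nabla E\|_\infty\sup_{s\le t}|\delta X'|$. Both $\|\delta E\|_\infty$ and $t\|\nabla E\|_\infty$ are integrable in time, so Gronwall's inequality gives the last claim. ∎

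## 4. Echo trees

Call a coupling *longitudinal* if it has the form $(\mu_1l,\dots,\mu_nl)\to l$ with scalars $\mu_j$, and $l\cdot c(l;\mu_1l,\dots,\mu_nl)\ne0$. In this section $\mathcal E$ satisfies (A1)–(A2) and has a longitudinal coupling with

$$\bar\mu:=|\mu_1|+\dots+|\mu_n|<1.\tag{11}$$

If $n=1$, we choose $|\mu_1|$ minimal for the given $l$.

The solver may have infinitely many other couplings, which could cancel the echo we want to produce. We avoid this by storing each pulse in its own weak beam. The beam velocities are chosen so that, in one particular Taylor coefficient of the solution, only one sequence of interactions is resonant.

### 4.1. Taylor coefficients inherit the decay

**Lemma 5.** *There are $c_1,c_*>0$ such that, for $T\ge1$, the map $h\mapsto E|_{[0,T]}$ extends holomorphically to the complex ball $\|h\|_{L^1}<2c_1T^{-4}$, with $\|E\|_+\le1$. If $u_1,\dots,u_N\in\mathcal B_q$ have $L^1$ norms at most $c_1T^{-4}$, then the $N$-th derivative at $h=0$ satisfies*

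$$\big|\partial_h^NE_l(s)[u_1,\dots,u_N]\big|\le(2N)^ND_q(t)^{c_*}\qquad(t\le s\le T).$$

*Proof.* Let $E$ be complex with $\sup_t\|E\|_+\le cT^{-2}$. The contraction principle solves $X''=E(t,X)$ with $|X-x-vt|\le a/2$, holomorphically in $E$. Hence $\rho\mapsto\varrho[\mathcal E[\rho],f_0]$ is holomorphic and bounded by $\|f_0\|_{L^1}$ on a ball of radius $cT^{-2}$ in the norm $\sup_t\|\cdot\|_-$.

For $f_0=M$ this map vanishes at zero and has derivative $-K*$ there. Let $\mathcal R(\rho)$ be its nonlinear remainder. The equation becomes

$$\rho=(I+\Gamma*)\big(\mathcal R(\rho)+\varrho[\mathcal E[\rho],h]\big).$$

By Cauchy's estimates and Lemma 1, on the half ball the right-hand side has norm at most $C(T^4\|\rho\|^2+\|h\|_{L^1})$. Its derivative has norm at most $C(T^4\|\rho\|+T^2\|h\|_{L^1})$. For small $c_1$ it is therefore a contraction on a ball of radius $Cc_1T^{-4}$, and its fixed point is holomorphic in $h$.

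For the second claim we may assume $D_q(t)\le1$. Let $u\in\mathcal B_q$ with $\|u\|_{L^1}\le c_1T^{-4}$. The function $z\mapsto E_l(s;2zu)$ is bounded by $1$ on the unit disc and by $D_q(t)$ on $[0,1/2]$. By the two-constants theorem it is bounded by $D_q(t)^{c_*}$ on $|z|\le1/2$, where $c_*$ is an absolute constant. So the homogeneous Taylor term of degree $N$ satisfies $|\Pi_N(u)|\le D_q(t)^{c_*}$.

By polarization, the derivative in question equals $\sum_{S\subset\{1,\dots,N\}}(-1)^{N-|S|}\,\Pi_N(\sum_{i\in S}u_i)$. Each $N^{-1}\sum_{i\in S}u_i$ is an admissible $u$ by convexity, and the claim follows. ∎

### 4.2. Fast beams

Let $I$ be a finite set, and consider complex data

$$h_i(x,v)=G_i(x,v-Vw_i),\qquad i\in I.$$

Here the $G_i$ are Schwartz functions, the $w_i\in\mathbb R^d$ have algebraic coordinates, and $V\ge1$. For nonempty $S\subset I$, let $g^S,\rho^S,E^S$ be the mixed derivatives at $h=0$ in the directions $(h_i)_{i\in S}$. Differentiating (5) gives

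$$\partial_tg^S=-E^S(t,x+vt)\cdot\nabla M-\sum_{\emptyset\ne S'\subsetneq S}E^{S'}(t,x+vt)\cdot(\nabla_v-t\nabla_x)g^{S\setminus S'}.\tag{12}$$

We define the resonant part of this hierarchy by induction on $|S|$. Put $G_i^{\{i\}}=G_i$ and, for $i\in S$ with $|S|\ge2$,

$$G_i^S(t,x,u)=-\sum_{\emptyset\ne S'\subset S\setminus\{i\}}\ \sum_{l'}\int_0^te^{il'\cdot(x+us)}\,e^{S'}_{l',\,l'\cdot w_i}(s)\cdot(\nabla_u-s\nabla_x)G_i^{S\setminus S'}(s)\,ds .\tag{13}$$

Put $r^S_{i,k}(t)=\hat G_i^S(t,k,kt)$ for $k\ne0$, and

$$e^S_{l',\omega}=\sum_{\{S_1,\dots,S_m\}}m!\sum_{\substack{i_p\in S_p,\ k_p\ne0\\ \sum_pk_p\cdot w_{i_p}=\omega}}c(l';k_1,\dots,k_m)\prod_{p=1}^mr^{S_p}_{i_p,k_p}.\tag{14}$$

The outer sum is over partitions of $S$. We call $i_p$ the *carrier* of the block $S_p$, and $\omega$ the *frequency*. None of these quantities depends on $V$.

Call a quantity *tame* if it is bounded on $[0,T]$ by $CT^C$, and *negligible* if it is bounded by $CT^C/V$. Here $C$ may depend on $I$, on the $w_i$ and on the norm used, but not on $T$ or $V$.

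**Lemma 6 (Averaging).** *Suppose that every Schwartz seminorm of the $G_i$ is tame, and that no nonzero term in (14) has frequency zero. Then, for every $S$, $l'$, fixed $\omega\in\sum_i\mathbb Z^d\cdot w_i$ and interval $\mathcal J\subset[0,T]$, the difference*

$$\int_{\mathcal J}e^{iV\omega t}E^S_{l'}(t)\,dt-\int_{\mathcal J}e^S_{l',\omega}(t)\,dt$$

*is negligible.*

*Proof.* By induction, $G_i^S$ and $\partial_tG_i^S$ have tame Schwartz seminorms. By Liouville's inequality for algebraic numbers, a nonzero sum $\sum_in_i\cdot w_i$ with $n_i\in\mathbb Z^d$ and $|n_i|\le H$ has modulus at least $cH^{-C}$. Thus one integration by parts in time gains a factor $1/V$ in every oscillating term. It loses only powers of $T$ and of the mode numbers, and (A1) absorbs the latter.

Put

$$\bar g^S=\sum_{i\in S}G^S_i(t,x,v-Vw_i),\qquad\bar\rho^S_k=\sum_{i\in S}e^{-iVtk\cdot w_i}r^S_{i,k},\qquad\bar E^S_{l'}=\sum_\omega e^{-iV\omega t}e^S_{l',\omega}.$$

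We claim that $g^S-\bar g^S$ is negligible in every $W^{m,1}$, that $\rho^S-\bar\rho^S$ is negligible in $\|\cdot\|_-$, and that $E^S-\bar E^S$ is negligible in $\|\cdot\|_+$. Assume this for the proper subsets of $S$.

In the sum in (12) we may replace $E$ and $g$ by $\bar E$ and $\bar g$. On beam $i$ write $v=Vw_i+u$. A field term with mode $l'$ and frequency $\omega$ then carries the phase $e^{iVt(l'\cdot w_i-\omega)}$. The terms with $\omega=l'\cdot w_i$ give (13), and the others have negligible time integrals. Hence

$$g^S=\bar g^S-\int_0^tE^S(s,x+vs)\cdot\nabla M\,ds+\text{negligible}.\tag{15}$$

The chain rule applied to (1) gives $E^S=\bar E^S+L(\rho^S-\bar\rho^S)+\text{negligible}$. Since $\bar E^S$ has no zero frequency, its contribution to (15) is negligible. Taking densities in (15) shows that $(I+K*)(\rho^S-\bar\rho^S)$ is negligible. By Lemma 1 so is $\rho^S-\bar\rho^S$, and the claims for $E^S$ and $g^S$ follow.

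A final integration by parts on $\mathcal J$ removes all frequencies of $\bar E^S$ other than $\omega$. ∎

### 4.3. Construction of the tree

Choose a Schwartz function $\varphi\ge0$ such that $\hat\varphi\ge0$, $\hat\varphi(0)=1$ and $\hat\varphi$ is supported in the unit ball. For example, take $\hat\varphi$ to be a normalized self-convolution of an even nonnegative bump.

Fix a large $t$. We build a finite rooted tree in which every internal vertex has $n$ children. Each internal vertex $j$ has an incoming mode $l_j=\pm l$ and a reception time $s_j$. The root $o$ has $l_o=l$ and $s_o=t+1$.

The children $i$ of $j$ receive the ratios $\mu(i)=\mu_1,\dots,\mu_n$, the outgoing modes $k_i=\mu(i)l_j$, and the emission time $t_i=s_j$. If the child $i$ is itself internal, put

$$l_i=k_i/|\mu(i)|,\qquad s_i=|\mu(i)|\,t_i-2 .$$

The rule for stopping will be chosen later, always so that all times are at least $1$.

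Let $I$ be the set of vertices other than the root, and let $I_j$ consist of $j$ and its descendants. Assign the beams

$$G_i=\begin{cases}e^{ik_i\cdot x}\,e^{it_ik_i\cdot u}\,\varphi(u),&i\text{ a leaf},\\ e^{i(k_i-l_i)\cdot x}\,e^{2il_i\cdot u}\,\varphi(u),&i\text{ internal}.\end{cases}\tag{16}$$

An internal beam has no density of its own, because $|(k_i-l_i)s-2l_i|\ge2$ for $s\ge0$.

The coordinates of the leaf velocities $w_i$ are square roots of distinct primes, so they are linearly independent over $\mathbb Q$. For internal $j$, including the root, put $w_j=\sum_i\mu(i)w_i$, summed over its children. Then $l_j\cdot w_j=\sum_ik_i\cdot w_i$.

Define

$$r_i=r^{I_i}_{i,k_i}\quad(i\in I),\qquad F_j=l_j\cdot e^{I_j\setminus\{j\}}_{l_j,\,l_j\cdot w_j}\quad(j\text{ internal}).$$

**Lemma 7 (Only the tree resonates).** *No nonzero term in (14) has frequency zero. For a leaf, $r_i(s)=\hat\varphi(k_i(s-t_i))$. For an internal vertex $j$ with children $i_1,\dots,i_n$,*

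$$F_j=n!\;l_j\cdot c(l_j;k_{i_1},\dots,k_{i_n})\;r_{i_1}\cdots r_{i_n},\tag{17}$$

*and, if $j\ne o$,*

$$r_j(\tau)=-i|\mu(j)|\int_0^\tau(\tau-s)\,F_j(s)\,\hat\varphi\big(k_j\tau-l_j(s+2)\big)\,ds.\tag{18}$$

*Proof.* Let $\ell(S)$ be the set of leaves in $S$. The ratios $\mu(i)$ are nonzero rationals. So for integer $k\ne0$, the number $k\cdot w_i$ is a rational combination of leaf coordinates that involves exactly the leaves $\ell(I_i)$. We prove three statements by induction on $|S|$.

(a) If $S\ne\{i\}$ and $G_i^S\ne0$, then $i$ is internal, $\ell(S)=\ell(I_i)$, and only $S'=S\setminus\{i\}$ contributes to (13).

(b) If $r^S_{i,k}\ne0$, then $\ell(S)=\ell(I_i)$, and $\ell(I_j)\subset\ell(I_i)$ for every $j\in S$.

(c) The frequency of every nonzero term of $e^S$ involves exactly the leaves $\ell(S)$, and this set is nonempty.

Consider a nonzero term in (13). By (c) for $S'$, we have $l'\ne0$ and $\ell(S')=\ell(I_i)$. If $i$ were a leaf, this would give $i\in S'$, which is false. If $S\setminus S'\ne\{i\}$, then (a) would give $\ell(S\setminus S')=\ell(I_i)$, although $S'$ and $S\setminus S'$ are disjoint. This proves (a).

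For $S=\{i\}$, statement (b) holds because only leaves have a density of their own. For larger $S$, its first part is (a). Each $j\in S\setminus\{i\}$ lies in a block $S_p$ of a nonzero term of $e^{S\setminus\{i\}}$, and (b) for that block gives $\ell(I_j)\subset\ell(S_p)\subset\ell(I_i)$. This proves (b).

By (b), the carriers in a nonzero term of (14) have disjoint nonempty leaf sets with union $\ell(S)$. This proves (c), and with it the first assertion of the lemma.

The formula for a leaf is immediate from (16). By (a), $G_j^{I_j}$ results from a single interaction with $G_j$, so its mode $k_j$ comes only from $l'=l_j$. Taking the Fourier transform of (13) at $(k_j,k_j\tau)$ gives (18).

It remains to evaluate (14) for $S=I_j\setminus\{j\}$. Suppose first that $n\ge2$. Then inclusion of leaf sets is equivalent to descent in the tree. By (b), a block with carrier $i$ lies in $I_i$ and contains all leaves of $I_i$. Therefore each child of $j$ is the carrier of its own block. These $n$ blocks contain all the leaves of $S$, so there are no other blocks, and they must equal $I_{i_1},\dots,I_{i_n}$. Rational independence and $\omega=\sum_pk_{i_p}\cdot w_{i_p}$ force the modes to be $k_{i_p}$. This is (17).

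If $n=1$, there is one leaf and hence one block. If its carrier is $m$ generations below $j$, resonance forces its mode to be $\mu_1^ml_j$. For $m\ge2$, either this is not an integer vector, or $l_j\cdot c(l_j;\mu_1^ml_j)=0$ by the minimality of $|\mu_1|$. So (17) holds in this case too. ∎

### 4.4. The lower bound

**Theorem 2 (One coupling limits the damping).** *Let $d\ge1$ and $\lambda,\varepsilon>0$. Let $\mathcal E$ satisfy (A1)–(A2) and have a longitudinal coupling satisfying (11). Then, for all large $t$:*

1. *If $n\ge2$ and $\nu\in(0,1)$ solves $\sum_j|\mu_j|^\nu=1$, then $D_0(t)\ge\exp(-Ct^\nu\log t)$.*
2. *If $n=1$, then $D_0(t)\ge\exp(-C\log^2t)$.*
3. *In both cases, $D_q(t)\ge e^{-o(t)}$ for every $q\ge0$.*

*Proof.* Put $T=t+2$ and $N=|I|$. Since $\hat\varphi\ge0$, Lemma 7 shows that each $r_i$ and each $F_j$ is a constant phase times a nonnegative function.

Choose $\delta\le1/2$ such that $\hat\varphi\ge1/2$ on the ball of radius $2|l|\delta$. Recall that $k_jt_j=l_j(s_j+2)$ and $t_j-s_j\ge2$. For $|\tau-t_j|\le\delta$ and $|s-s_j|\le\delta$, the factor $(\tau-s)\hat\varphi(\cdot)$ in (18) is therefore at least $1/2$. Induction up the tree gives

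$$|F_o(s)|\ge c_0^N\qquad\text{on }\mathcal J=[t+1-\delta,\,t+1+\delta],\tag{19}$$

where $c_0>0$ depends only on $\varphi$ and the coupling.

Next we pass to probability densities. By (16), $h_i=e^{i\psi_i}\varphi(v-Vw_i)$, where $\psi_i=p_i\cdot x+\eta_i\cdot(v-Vw_i)$ and $0<|p_i|\le|l|$. Put

$$u_{i,m}=\big(1+\cos(\psi_i-m\pi/2)\big)\varphi(v-Vw_i)-M,\qquad m=0,1,2,3.$$

Then $h_i=\frac12\sum_me^{im\pi/2}u_{i,m}$, and $M+\alpha u_{i,m}$ is a probability density for $0\le\alpha\le1$. Moreover,

$$\|u_{i,m}\|_{L^1}\le2,\qquad\|u_{i,m}\|_{\lambda,q}\le C_2\langle Vw_i\rangle^qe^{C_2|\eta_i|},$$

where $C_2$ does not depend on the tree. Suppose that $\alpha_i>0$ are such that every $\alpha_iu_{i,m}$ is admissible in Lemma 5. By multilinearity,

$$|E_l^I(s)|\le(4N)^ND_q(t)^{c_*}\prod_i\alpha_i^{-1}\qquad\text{on }\mathcal J.$$

Apply Lemma 6 with $S=I$ and $\omega=l\cdot w_o$. If $V$ is large enough to make its error at most $\delta c_0^N/|l|$, then (19) and the constant phase of $F_o$ give

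$$D_q(t)^{c_*}\ge\frac1{2|l|}\Big(\frac{c_0}{4N}\Big)^N\prod_{i\in I}\alpha_i .\tag{20}$$

For parts 1 and 2, declare $i$ a leaf as soon as $t_i<3/\min_j|\mu_j|$. All times are then at least $1$, and the $\eta_i$ are bounded independently of $t$. For $q=0$ the norms do not depend on $V$. So for each large $t$ we may take $\alpha_i=c_1T^{-4}/2$ and then take $V$ as large as needed.

If $n=1$, then $N\le C\log t$. If $n\ge2$, put $y_i=|k_i|t_i\ge1$. The children of an internal vertex $j$ satisfy

$$\sum_iy_i^\nu=(|l|s_j)^\nu,$$

and this is at most $y_j^\nu$ when $j\ne o$. There are thus at most $(|l|T)^\nu$ leaves, and $N\le2(|l|T)^\nu$. In both cases (20) gives $D_0(t)\ge e^{-CN\log T}$, as claimed.

For part 3, stop every branch at a fixed depth $m$. Then $I$ and the $w_i$ do not depend on $t$, and the $G_i$ are tame. By Lemma 6 we may take $V$ to be a fixed power of $T$. Hence $\alpha_i=T^{-C_m}e^{-C_2|\eta_i|}$ is admissible for some $C_m$. The computation above, with exponent $1$ in place of $\nu$, gives $\sum_{\rm leaves}|\eta_i|\le\bar\mu^m|l|T$. So (20) yields

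$$\limsup_{t\to\infty}\frac1t\log\frac1{D_q(t)}\le\frac{C_2|l|\,\bar\mu^m}{c_*}.$$

Now let $m\to\infty$. ∎

## 5. The damping exponent of a field solver

### 5.1. Classification in one dimension

For a coupling with $\sum_j|k_j|<|l|$, let $\nu\in[0,1)$ be the root of (2). It is zero exactly when $n=1$. Let $\kappa_*$ be the infimum of these roots, with $\kappa_*=1$ if there is no such coupling.

**Theorem 3 (Criterion and exact exponent).** *Let $d=1$ and $\lambda>0$, and let $\mathcal E$ satisfy (A1)–(A2).*

1. *For each $q\ge0$, there are $\varepsilon,c,C>0$ with $D_q(t)\le Ce^{-ct}$ if and only if every coupling satisfies $|l|\le|k_1|+\dots+|k_n|$.*
2. *If $0<\kappa_*<1$, then for all small $\varepsilon$,*
$$\lim_{t\to\infty}\frac{\log\log(1/D_0(t))}{\log t}=\kappa_* .$$
3. *If $\kappa_*=0$, then for all $\varepsilon,\delta>0$ we have $D_0(t)\ge\exp(-t^\delta)$ for large $t$.*

*Proof.* The quantity $(\sum_j|k_j|^\kappa)^{1/\kappa}$ is nonincreasing in $\kappa$. Hence $(\mathrm C_{\kappa_*})$ holds when $\kappa_*>0$, and Theorem 1 gives $D_q\le D_0\le Ce^{-ct^{\kappa_*}}$ for small $\varepsilon$.

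In one dimension every coupling with $l\ne0$ is longitudinal. If $\kappa_*<1$, apply Theorem 2 to couplings whose roots approach $\kappa_*$. ∎

**Remark 1 (The linear theory does not determine the exponent).** Add $\beta\operatorname{Re}(\rho_1^2\rho_{-3})$, with real $\beta\ne0$, to the field energy of PIF. Call the result $U$, and let $E=-\partial_x\,\delta U/\delta\rho$. This solver conserves energy and has exactly the linearization of PIF. Up to an overall sign, its new couplings are $(1,1)\to3$ and $(-1,3)\to1$. Hence $\kappa_*=\log2/\log3$, however small $\beta$ is.

### 5.2. NEOPIC and PIC

The network of [1] starts from a pointwise lifting $u^0=\mathcal P(x)$ and applies layers

$$u^{j+1}(x)=\mathrm{GELU}\Big(W_ju^j(x)+b_j+\operatorname{Re}\sum_{k\in\mathcal K}R_j(k)\,e^{ik\cdot x}\int u^j(y)e^{-ik\cdot y}\,d\mathsf m(y)\Big).$$

Here $\mathsf m$ is the charge measure, $\mathcal K$ is finite, and the last layer has no activation. A pointwise two-layer network, subtraction of the $\mathsf m$-mean and a fixed scaling then give the field $E_\theta[\mathsf m]$.

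We assume that $2e_1\in\mathcal K$, that there are at least $d$ channels, and that the projection has hidden width at least $2d$. By [1, Section 5], some weights $\theta^*$ with constant lifting then reproduce PIF exactly. Put

$$\mathcal E_\theta[\rho]=E_\theta[(1+\rho)\,dx]-E_\theta[dx].$$

The subtraction makes $M$ an equilibrium. It has no effect when the lifting is constant.

**Corollary 1.** *Let $d\ge1$, and let the lifting be an affine function of $(\cos x_j,\sin x_j)_{j\le d}$. Then $\mathcal E_\theta$ satisfies (A1) for all $\theta$, and (A2) on an open set $\Theta$ containing $\theta^*$.*

1. *For every $\theta\in\Theta$ with constant lifting, Theorem 1 holds with $\kappa=1$. For such $\theta$ near $\theta^*$, its error bounds hold against PIF with $\varepsilon_{\rm NN}\le C|\theta-\theta^*|$.*
2. *For all $\theta$ in an open subset of $\Theta$ of full measure, and all $\lambda,\varepsilon>0$ and $q\ge0$, we have $D_0(t)\ge\exp(-C\log^2t)$ and $D_q(t)\ge e^{-o(t)}$ for large $t$.*

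*Proof.* Use the norms $\|\cdot\|_\pm$ with $2a$ in place of $a$. The functions with $\|u\|_+<\infty$ form a Banach algebra, on which the entire function GELU acts holomorphically. The integral $\int u\,e^{-ik\cdot y}\rho\,dy$ is a bounded bilinear form in $(u,\rho)$. After expanding the real parts in sines and cosines, $\mathcal E_\theta[\rho]$ is therefore jointly entire in $(\theta,\rho)$.

Cauchy's estimates and polarization give $|c|\le C^ne^{-2a(|l|+\sum_j|k_j|)}$, locally uniformly in $\theta$. A density that is bounded in the norm with $a$ is the limit of its Fourier truncations in the norm with $2a$, so the expansion (1) is valid. This proves (A1) for small $R$, with locally Lipschitz dependence on $\theta$. Condition (A2) holds for PIF. It is open because $(I+\tilde K(z))^{-1}$ is uniformly bounded for $\operatorname{Re}z\ge0$.

With a constant lifting every layer commutes with translations, as observed in [1, Appendix A]. Every coupling then has $l=\sum_jk_j$, so $(\mathrm C_1)$ holds. This proves part 1.

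The coefficient $e_1\cdot c_\theta(2e_1;e_1)$ is real analytic in $\theta$. By Theorem 2 it suffices to show that it is not identically zero. Use one channel, the lifting $1+\beta\cos x_1$, and inner layers with $W_j=1$, $b_j=0$ and $R_j=0$. For small $\beta\ne0$, the input $u$ of the last layer has Fourier coefficient $u_{e_1}\ne0$, since GELU and its derivative are positive on $(0,\infty)$.

In the last layer keep only the spectral weight at $2e_1$, equal to one. Let the projection return this channel as the first field component, using $\mathrm{GELU}(z)-\mathrm{GELU}(-z)=z$. Then $e_1\cdot c_\theta(2e_1;e_1)$ is a nonzero multiple of $u_{e_1}$. ∎

**Remark 2 (PIC).** Consider a uniform mesh with $n_g$ points per direction and a periodized Gaussian shape $S$. Then $c(l;k)=\hat S_l\hat S_k\,\mathsf g(k)$ for $l\equiv k\pmod{n_g}$, where $\mathsf g$ is the symbol of the mesh solver, and (A1) holds. Whenever $e_1\cdot\mathsf g(e_1)\ne0$, the alias $e_1\to(1+n_g)e_1$ is a longitudinal coupling. So Theorem 2 applies to every such scheme that is linearly stable, however well it resolves the Debye length.

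**Remark 3 (What the theorems do and do not say).** The lower bounds concern the worst case over a ball of data, and the datum depends on $t$. They do not give the decay of a fixed benchmark run. The sharp exponent is proved without velocity weights. With polynomial weights, the lower bound only excludes exponential damping.

Assumption (A1) excludes B-spline shapes. It also excludes the non-periodic lifting used in the experiments of [1], while it covers the periodic lifting suggested there. At finite particle number, sampling noise can hide the small late-time fields studied here, so nothing above contradicts those experiments.

## 6. Conclusions

For an analytic field solver, accuracy and linear stability do not guarantee uniform exponential Landau damping. In one dimension the missing requirement is exactly a triangle inequality on the mode couplings. When it fails, Moran's equation gives the worst-case decay exponent for unweighted analytic data.

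For NEOPIC on periodic domains the inequality can be built into the architecture by making the lifting constant. This retains PIF as a special case. For small perturbations and weights near those of PIF, it gives a mean-field error bound on the field that decays exponentially in time.

Three questions remain open: a necessary and sufficient criterion in higher dimensions, the decay exponent of an individual typical solution, and the effect of a finite number of particles.
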